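\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\bigl\|#1\bigr\|_{\mathrm{rms}}}
\allowdisplaybreaks

\title{FedVSSAM Revisited: A Short Convergence Proof for\\ Sharpness-Aware Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedVSSAM is a federated learning (FL) algorithm that combines sharpness-aware minimization (SAM) with a momentum direction shared by all devices. Its non-convex convergence bound, due to Xiao et al., was derived from several nested recursions and a first-order approximation of the perturbed global model. We give a short proof that measures every error in one root-mean-square norm over the whole training run. Device drift and momentum error then each obey a linear inequality. No recursion is unrolled, no approximation is made, and the resulting bound is no larger than the original, term by term. The original proof uses a noise hypothesis and a learning rate condition that its theorem does not state. We keep both in weaker forms, and show by counterexamples that the theorem is false without them.
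\end{abstract}

\section{Introduction}
In federated learning (FL), devices take several gradient steps on their own data before a parameter server (PS) averages the results~\cite{fedavg}. Sharpness-aware minimization (SAM) evaluates each gradient at a perturbed model in order to favor flat minima~\cite{sam}. With heterogeneous data, both the steps and the perturbations differ across devices. Xiao et al.~\cite{xiao} proposed FedVSSAM, which mixes one global direction into both. Their main result~\cite[Thm.~1]{xiao} bounds the average squared gradient norm for non-convex objectives under partial participation.

The difficulty in proving such a bound is circular dependence. Device drift depends on the global direction, and the error of that direction depends on the drift. The proof in~\cite{xiao} follows squared errors from step to step, with one recursion for the momentum error, another for the local increments, and a third for the device gradients. Each needs its own tuned Young's inequality, and they must then be summed and recombined.

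This paper averages over the whole run first and works with norms in place of squared norms. The recursions are replaced by two linear inequalities among three numbers. Our contributions are as follows:
\begin{itemize}
\item We prove the bound of~\cite[Thm.~1]{xiao}, including its explicit constants, from two short lemmas and the descent inequality for smooth functions. The proof is self-contained.
\item We show that the theorem is false if only its printed hypotheses are imposed. Its proof also treats the perturbed stochastic gradient as unbiased and restricts the local learning rate further. We prove the bound in every case that satisfies the hypotheses of that proof, and give counterexamples for each omission.
\end{itemize}

\subsection{Related Work}
FedCM mixes a global momentum into the local steps, and its analysis identifies that momentum as a moving average of device gradients~\cite{fedcm}. Cheng et al.~\cite{cheng} analyze the same method without bounded heterogeneity. The proof in~\cite{xiao} adapts theirs, and these two works are the closest to ours. We retain their division into drift, tracking, and descent estimates, but obtain and combine the estimates differently.

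For SAM, Khanh et al.~\cite{khanh} treat the perturbation as a gradient error. Andriushchenko and Flammarion~\cite{af} use smoothness of the individual losses when both SAM gradients share a batch. Si and Yun~\cite{siyun} show that an error quadratic in the perturbation radius is unavoidable.

The tools we use are known separately. Comparing local gradients with the gradient at the start of the round is standard~\cite{scaffold}. The split of a momentum error into noise and lag appears in~\cite{cm}, and our form of the descent inequality in~\cite{page}. Closing a cycle of inequalities between norms of entire sequences is the small-gain method, applied to distributed optimization in~\cite{nos}.

\section{System Model and Preliminaries}

\subsection{Federated Learning with FedVSSAM}
There are $N$ devices with objectives $F_i(\theta)=\E_\phi[F_i(\theta;\phi)]$ on $\mathbb{R}^d$, and $F=\frac1N\sum_iF_i$ has minimum $F^*$. Fix learning rates $\eta_l,\eta_g>0$, mixing coefficients $\gamma_l,\gamma_g\in(0,1]$, a radius $\rho\ge0$, an initial model $\theta^0$, and $h^0=0$.

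In round $t=0,\dots,T-1$, the PS draws a set $\mathcal S^t$ of $S$ devices uniformly and independently of the past. Each $i\in\mathcal S^t$ starts from $\theta_i^{t,0}=\theta^t$. For $k=0,\dots,K-1$, it draws a batch $\phi_i^{t,k}$, computes $g_i^{t,k}=\nabla F_i(\theta_i^{t,k};\phi_i^{t,k})$, and sets
\begin{align}
\tilde\theta_i^{t,k}&=\theta_i^{t,k}+\rho\frac{(1-\gamma_l)h^t+\gamma_lg_i^{t,k}}{\|(1-\gamma_l)h^t+\gamma_lg_i^{t,k}\|},\qquad
\tilde g_i^{t,k}=\nabla F_i(\tilde\theta_i^{t,k};\phi_i^{t,k}),\nonumber\\
\theta_i^{t,k+1}&=\theta_i^{t,k}-\eta_lu_i^{t,k},\qquad u_i^{t,k}=(1-\gamma_l)h^t+\gamma_l\tilde g_i^{t,k},\label{local}
\end{align}
with $0/0=0$. The PS forms $h^{t+1}=(1-\gamma_g)h^t+\frac{\gamma_g}{SK}\sum_{i,k}u_i^{t,k}$ and steps along it. With $\beta=\gamma_l\gamma_g$, this reads
\begin{align}\label{global}
h^{t+1}=(1-\beta)h^t+\frac{\beta}{SK}\sum_{i\in\mathcal S^t}\sum_{k<K}\tilde g_i^{t,k},\qquad \theta^{t+1}=\theta^t-\eta_gh^{t+1}.
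\end{align}
As in~\cite{xiao}, $\tilde\theta^t$ denotes a maximizer of $F$ on the closed ball of radius $\rho$ around $\theta^t$.

\subsection{Assumptions and Learning Rates}\label{sec:assumptions}
The first three assumptions are those of~\cite{xiao}, where $\sigma_l,\sigma_g$ are written $\sigma_{l,1},\sigma_{g,1}$.

\smallskip\noindent\textbf{Assumption 1. (Smoothness)} Every $\nabla F_i$ is $L$-Lipschitz.

\smallskip\noindent\textbf{Assumption 2. (Bounded variance)} At every fixed $\theta$, $\nabla F_i(\theta;\phi)$ has mean $\nabla F_i(\theta)$ and variance at most $\sigma_l^2$.

\smallskip\noindent\textbf{Assumption 3. (Bounded heterogeneity)} The deviations $\delta_i(\theta)=\nabla F_i(\theta)-\nabla F(\theta)$ satisfy $\E\|\delta_i(\theta)\|^2\le\sigma_g^2$ for all $i$ and $\theta$.

\smallskip
The proof in~\cite[App.~H]{xiao} also applies \textbf{Assumption 2} at $\tilde\theta_i^{t,k}$, although this point depends on the batch. We state what is needed from that step. Order the local iterations lexicographically in $(t,i,k)$, and let $\mathcal F_i^{t,k}$ be the history before iteration $(t,i,k)$, including $\mathcal S^t$.

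\smallskip\noindent\textbf{Assumption 2$'$. (Perturbed gradient)} Each local iteration determines a vector $\zeta_i^{t,k}$ such that
\begin{align*}
\|\tilde g_i^{t,k}-\nabla F_i(\theta_i^{t,k})-\zeta_i^{t,k}\|\le L\rho,\qquad
\E[\zeta_i^{t,k}\mid\mathcal F_i^{t,k}]=0,\qquad
\E[\|\zeta_i^{t,k}\|^2\mid\mathcal F_i^{t,k}]\le\sigma_l^2 .
\end{align*}
The use made in~\cite{xiao} is the case $\zeta_i^{t,k}=\tilde g_i^{t,k}-\nabla F_i(\tilde\theta_i^{t,k})$, which is valid if $\tilde g_i^{t,k}$ is computed on a fresh batch. Our version also covers a shared batch whenever the batch losses are $L$-smooth: take $\zeta_i^{t,k}=g_i^{t,k}-\nabla F_i(\theta_i^{t,k})$. As martingale differences, distinct $\zeta_i^{t,k}$ are orthogonal in expectation.

Throughout, we write
\begin{gather*}
\Delta=F(\tilde\theta^0)-F^*,\qquad G^0=\frac1N\sum_i\|\nabla F_i(\tilde\theta^0)\|^2,\qquad p=\frac{N-S}{S(N-1)},\\
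V=\frac{\sigma_l^2}{SK}+p\sigma_g^2,\qquad a=\gamma_l\eta_lKL,\qquad b=(1-\gamma_l)\eta_lKL,
\end{gather*}
with $p=0$ if $N=1$. The learning rate conditions printed in~\cite[Thm.~1]{xiao} are
\begin{align}\label{lr1}
a\le\frac1{\sqrt2},\qquad \eta_gL\le\min\Big\{\frac1{24},\frac\beta6\Big\}.
\end{align}
Its proof imposes one more when bounding the sum denoted there by $\sum_td^t$. With the value $\delta=63$ chosen there and Euler's number $e$, that condition is
\begin{align}\label{hidden}
63e\big(4b^2+2e\,a^2\eta_g^2L^2T(T+1)\big)\le1 .
\end{align}
It forces $b\le\frac1{26}$ and $a\eta_gLT\le\frac1{30}$. We need only the weaker condition
\begin{align}\label{lr2}
b+a\eta_gLT\le\frac19 .
\end{align}

\section{Root-Mean-Square Estimates for FedVSSAM}
This section introduces the norm and states the two estimates on which the proof rests.

\begin{definition}[Root-mean-square norm]
For random vectors $x_i^{t,k}$ indexed by the local iterations of a run, let
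\begin{align*}
\rms{x_i^{t,k}}=\Big(\E\,\frac1{TSK}\sum_{t<T}\sum_{i\in\mathcal S^t}\sum_{k<K}\|x_i^{t,k}\|^2\Big)^{1/2}.
\end{align*}
A quantity that lacks an index is regarded as constant in that index.
\end{definition}

This is an $L^2$ norm, so it obeys the triangle inequality, and averaging over $(i,k)$ does not increase it. Delays and partial sums satisfy
\begin{gather}
\rms{x^{t-1}}^2\le\rms{x^t}^2+\tfrac1T\,\E\|x^{-1}\|^2,\label{shift}\\
\rms{\textstyle\sum_{j<k}x_i^{t,j}}\le\tfrac K{\sqrt2}\rms{x_i^{t,k}},\qquad
\rms{\textstyle\sum_{j<t}x^{j}}\le\tfrac T{\sqrt2}\rms{x^{t}}.\label{sum}
\end{gather}
Here \eqref{shift} is immediate. For \eqref{sum}, average the Cauchy--Schwarz bound $\|\sum_{j<k}x_j\|^2\le k\sum_{j<K}\|x_j\|^2$ over $k<K$, and likewise over $t<T$.

We compare each perturbed gradient with the device gradient at the start of the round, defining a remainder $r_i^{t,k}$ by
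\begin{align}\label{split}
\tilde g_i^{t,k}=\nabla F_i(\theta^t)+\zeta_i^{t,k}+r_i^{t,k},\qquad\text{so that}\qquad
\|r_i^{t,k}\|\le L\rho+L\|\theta_i^{t,k}-\theta^t\|
\end{align}
by \textbf{Assumptions 1} and \textbf{2$'$}. The run is then summarized by three numbers:
\begin{align*}
R=\rms{r_i^{t,k}},\qquad H=\rms{h^{t+1}},\qquad \mathcal E=\rms{h^{t+1}-\nabla F(\theta^t)}.
\end{align*}
They are finite, since gradients grow at most linearly and the noise is square integrable. Since $h^0=0$, \eqref{shift} gives $\rms{h^t}\le H$. Both lemmas below assume \textbf{Assumptions 1, 2$'$, 3}, \eqref{lr1}, and \eqref{lr2}.

\begin{lemma}[Device drift]\label{lem:drift}
$R\le\frac16H+M_1$, where
\[
M_1=2L\rho+\sqrt2\,a\big(\sqrt{G^0}+L\rho\big)+\Big(\frac a{\sqrt2}+a^2\Big)\frac{\sigma_l}{\sqrt K}.
\]
\end{lemma}

\begin{lemma}[Tracking error]\label{lem:track}
$\mathcal E\le\frac16H+R+M_2$, where $M_2=\big(\frac{\Delta}{3\eta_gT}+\beta V\big)^{1/2}$.
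\end{lemma}

Appendices~\ref{app:drift} and~\ref{app:track} contain the proofs. Together, the lemmas give $\mathcal E\le\frac13H+M_1+M_2$. The descent inequality has a spare term of size almost $H^2$, which absorbs the part $\frac13H$ and leaves only the explicit quantities $M_1$ and $M_2$.

\section{Convergence Guarantee in the Non-convex Setting}

\subsection{Convergence Theorem}

\begin{theorem}\label{thm}
Under \textbf{Assumptions 1, 2$'$, 3} and the conditions \eqref{lr1} and \eqref{lr2}, FedVSSAM satisfies $\frac1T\sum_{t<T}\E\|\nabla F(\tilde\theta^t)\|^2\le\mathcal B$, where
\begin{align}\label{new}
\mathcal B=\frac{4\Delta}{\eta_gT}+4\beta V+32L^2\rho^2+40a^2(G^0+L^2\rho^2)+(4a^2+10a^4)\frac{\sigma_l^2}K .
\end{align}
In particular, it satisfies the bound of~\cite[Thm.~1]{xiao},
\begin{align}\label{old}
\frac1T\sum_{t<T}\E\|\nabla F(\tilde\theta^t)\|^2\le\frac{(125\beta+88\eta_gL)\Delta}{20\eta_g\beta T}+\frac{11}{5\beta}a_{12}+\frac{31e^2}5a^2G^0,
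\end{align}
whose constant $a_{12}$ is given in our notation by
\begin{align*}
\frac{a_{12}}\beta=(2+2\beta+3\beta p)\Big[\Big(\frac{a^2}K+ea^4\Big)\sigma_l^2+4(2+eK^2a^2)L^2\rho^2\Big]
+\beta\Big[\frac{2\sigma_l^2}{NK}+3p(\sigma_l^2+\sigma_g^2)\Big].
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Balancing the first two terms of \eqref{new} gives the convergence rate.

\begin{corollary}
Let $\Delta>0$, $\beta=\min\{1,\sqrt{L\Delta/(VT)}\}$, and $\eta_g=\beta/(24L)$ in \textbf{Theorem~\ref{thm}}. If $\eta_l$ and $\rho$ are so small that the last three terms of \eqref{new} total at most $L\Delta/T$, then
\begin{align*}
\frac1T\sum_{t<T}\E\|\nabla F(\tilde\theta^t)\|^2\le100\bigg(\frac{L\Delta}T+\sqrt{\frac{L\Delta}{T}\Big(\frac{\sigma_l^2}{SK}+p\sigma_g^2\Big)}\bigg).
\end{align*}
\end{corollary}

This follows from \eqref{new} because $1/\beta\le1+\sqrt{VT/(L\Delta)}$ and $\beta V\le\sqrt{L\Delta V/T}$.

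\subsection{Discussion}
Four parts of the argument in~\cite[App.~H]{xiao} are no longer needed.

\smallskip\noindent\textbf{Drift Recursions.} The recursion over local increments and the recursion over device gradient norms are each replaced by one use of \eqref{sum}. The condition $a\le1/\sqrt2$ says that the drift feeds back into itself with a factor of at most $\frac12$.

\smallskip\noindent\textbf{Virtual Trajectories.} The original proof runs the unselected devices virtually and bounds the sampling variance of whole local trajectories. With \eqref{split}, that variance is needed only for the vectors $\delta_i(\theta^t)$, which are fixed before the devices are drawn.

\smallskip\noindent\textbf{Noise--Drift Cross Terms.} The momentum error is linear in the noise and the remainder. We bound the two responses separately, so their correlation never has to be estimated.

\smallskip\noindent\textbf{Approximation of the Perturbed Model.} The original proof descends along $\tilde\theta^t$ and uses $\tilde\theta^t-\tilde\theta^{t-1}\approx\theta^t-\theta^{t-1}$. We descend along $\theta^t$ and pass to $\tilde\theta^t$ once, at a cost of $L\rho$.

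\section{Counterexamples}
This section shows that neither summand of \eqref{lr2} can be deleted, and that \textbf{Assumption 2} cannot replace \textbf{Assumption 2$'$}. Each example satisfies \textbf{Assumptions 1--3} and \eqref{lr1}, which are the printed hypotheses of~\cite[Thm.~1]{xiao}, and violates \eqref{old}.

All examples have $d=L=\theta^0=1$ and $N=S=2$, so $p=0$. Convex objectives can be made non-convex away from the trajectory without affecting the run. The first two examples use exact gradients and $\rho=0$, so $a_{12}=0$. Their violations persist for small $\rho>0$, since for fixed $T$ both sides of \eqref{old} are continuous at $\rho=0$.

\smallskip\noindent\textbf{Effect of a Long Horizon.}
We use the known fact that local steps on quadratics optimize a distorted objective~\cite{ck}. Let $F_1=\theta^2/2$ and $F_2=-2\theta^2/5$, so $F=\theta^2/20$. Take $K=2$, $\gamma_l=\gamma_g=1$, $\eta_l=\frac13$, and $\eta_g=\frac1{24}$. Then $b=0$. A device of curvature $\lambda$ has mean direction $\lambda(1-\lambda/6)\theta^t$, and hence
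\[
h^{t+1}=-\tfrac{11}{300}\theta^t,\qquad \theta^t=\big(1+\tfrac{11}{7200}\big)^t .
\]
As $T\to\infty$, the left side of \eqref{old} diverges and the right side stays bounded. Fix a violating $T$. To meet \textbf{Assumption 3}, continue each $F_i'$ as a constant beyond the ends of a large interval centered at $0$. This changes neither side of \eqref{old}.

\smallskip\noindent\textbf{Effect of a Large Local Learning Rate.}
Let $F_1=F_2=\theta^2/2$, $K=2$, $\gamma_g=1$, $\gamma_l=6\cdot10^{-6}$, $\eta_l=200$, $\eta_g=10^{-6}$, and $T=3\cdot10^7$. Then $a=0.0024$, $a\eta_gLT=0.072<\frac19$, and
\[
h^{t+1}=(1-100\gamma_l)\big((1-\gamma_l)h^t+\gamma_l\theta^t\big).
\]
Since $(1-100\gamma_l)(0.01+\gamma_l)\le0.01$, induction gives $0\le h^t\le0.01$ and $1-0.01\eta_gt\le\theta^t\le1$ for $t\le T$. Thus $\theta^t\ge0.7$. The left side of \eqref{old} is at least $0.49$, and the right side is below $0.12$.

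\smallskip\noindent\textbf{Effect of Batch Reuse.}
For an integer $m\ge4$, take $K=\gamma_l=1$, $\gamma_g=\rho=\frac1m$, $\eta_l=\frac1{m^2}$, $\eta_g=\frac1{6m}$, and $T=m^2$. Then \eqref{lr2} holds. Let $\nabla F_i(\theta;\phi)=\theta+\phi\,\psi(\theta)$, where $\phi$ is a uniform random sign and $\psi$ is continuous with
\[
|\psi|\le2,\qquad\psi(1)=2,\qquad\psi(1\pm\rho)=\mp(1\pm\rho).
\]
So $F_i=\theta^2/2$ and $\sigma_l=2$. At $\theta=1$, the first gradient has sign $\phi$, the perturbed model is $1+\phi\rho$, and the second gradient is $0$. Hence $\theta^t=1$ for all $t$. The left side of \eqref{old} is at least $1$, and the right side is $\mathcal O(1/m)$.

\section{Conclusion}
We proved the convergence bound of FedVSSAM from two linear estimates in a single norm and one descent inequality. The argument needs weaker hypotheses than the original proof and gives smaller constants. The counterexamples show that the hypotheses missing from the original statement cannot be dropped. We have not tried to optimize the constant in \eqref{lr2}.

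\appendix

\section{Proof of Lemma 1}\label{app:drift}
Uniform sampling gives $\rms{\nabla F_i(\tilde\theta^0)}=\sqrt{G^0}$. Since $\|\tilde\theta^0-\theta^0\|\le\rho$ and $\theta^0-\theta^t=\eta_g\sum_{j<t}h^{j+1}$, smoothness and \eqref{sum} yield
\begin{align}\label{G}
\rms{\nabla F_i(\theta^t)}\le\sqrt{G^0}+L\rho+\eta_gLTH .
\end{align}
By \eqref{local} and \eqref{split},
\begin{align*}
\theta^t-\theta_i^{t,k}=\eta_l\sum_{j<k}\Big((1-\gamma_l)h^t+\gamma_l\nabla F_i(\theta^t)+\gamma_lr_i^{t,j}\Big)+\eta_l\gamma_l\sum_{j<k}\zeta_i^{t,j}.
\end{align*}
By orthogonality, $\sum_{j<k}\zeta_i^{t,j}$ has second moment at most $k\sigma_l^2$ given $\mathcal S^t$, so its norm is at most $\sigma_l\sqrt{K/2}$. Therefore
\begin{align*}
R&\overset{(a)}\le L\rho+\frac1{\sqrt2}\Big(bH+a\rms{\nabla F_i(\theta^t)}+aR+\frac{a\sigma_l}{\sqrt K}\Big)\\
&\overset{(b)}\le\frac a{\sqrt2}R+\frac H{9\sqrt2}+L\rho+\frac a{\sqrt2}\Big(\sqrt{G^0}+L\rho+\frac{\sigma_l}{\sqrt K}\Big),
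\end{align*}
where $(a)$ uses \eqref{split} and \eqref{sum}, and $(b)$ uses \eqref{G} and \eqref{lr2}.

Move the term in $R$ to the left. Since $a\le1/\sqrt2$, we have $(1-a/\sqrt2)^{-1}\le1+\sqrt2\,a\le2$. Using the factor $1+\sqrt2\,a$ on the term in $\sigma_l$ and the factor $2$ on the others gives $R\le\frac{\sqrt2}9H+M_1\le\frac16H+M_1$. \qed

\section{Proof of Lemma 2}\label{app:track}
Let a bar denote the average over $i\in\mathcal S^t$ and $k<K$. By \eqref{global} and \eqref{split},
\begin{align}\label{ema}
h^{t+1}=(1-\beta)h^t+\beta\big(\nabla F(\theta^t)+\xi^t+\bar r^t\big),\qquad
\xi^t=\frac1S\sum_{i\in\mathcal S^t}\delta_i(\theta^t)+\bar\zeta^t .
\end{align}
Given the earlier rounds, both parts of $\xi^t$ have mean zero. They are orthogonal, because $\bar\zeta^t$ remains centered given $\mathcal S^t$. The variance formula for sampling without replacement and the orthogonality of the $\zeta_i^{t,k}$ then give
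\[
\E\|\xi^t\|^2\le\frac pN\sum_{i=1}^N\E\|\delta_i(\theta^t)\|^2+\frac{\sigma_l^2}{SK}\le V .
\]
Put $\theta^{-1}=\theta^0$, so that $\theta^{t-1}-\theta^t=\eta_gh^t$ for all $t\ge0$. By \eqref{ema}, $h^{t+1}-\nabla F(\theta^t)=n^t+y^t$, where
\begin{align*}
n^t&=(1-\beta)n^{t-1}+\beta\xi^t,& n^{-1}&=-\nabla F(\theta^0),\\
y^t&=(1-\beta)\big(y^{t-1}+\nabla F(\theta^{t-1})-\nabla F(\theta^t)\big)+\beta\bar r^t,& y^{-1}&=0 .
\end{align*}
Smoothness gives $\|n^{-1}\|^2\le2L(F(\theta^0)-F^*)\le2L\Delta$. Taking norms and using \eqref{shift}, we obtain
\begin{align*}
\rms{n^t}^2&\overset{(a)}\le(1-\beta)\rms{n^t}^2+\frac{2L\Delta}T+\beta^2V,\\
\rms{y^t}&\overset{(b)}\le(1-\beta)\rms{y^t}+\eta_gLH+\beta R,
\end{align*}
where $(a)$ uses $\E\langle n^{t-1},\xi^t\rangle=0$, and $(b)$ uses the triangle inequality and smoothness. Since $\eta_gL\le\beta/6$, these rearrange to $\rms{n^t}\le M_2$ and $\rms{y^t}\le\frac16H+R$. Adding the two proves the lemma. \qed

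\section{Proof of Theorem 1}\label{app:thm}
Smoothness and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give
\begin{align*}
F(\theta^{t+1})\le F(\theta^t)-\frac{\eta_g}2\Big(\|\nabla F(\theta^t)\|^2+(1-\eta_gL)\|h^{t+1}\|^2-\|h^{t+1}-\nabla F(\theta^t)\|^2\Big).
\end{align*}
Let $M=M_1+M_2$. Averaging over $t$ and taking expectations, we get
\begin{align*}
\rms{\nabla F(\theta^t)}^2\overset{(a)}\le\frac{2\Delta}{\eta_gT}-\frac{23}{24}H^2+\Big(\frac H3+M\Big)^2\overset{(b)}\le\frac{2\Delta}{\eta_gT}+\frac87M^2,
\end{align*}
where $(a)$ uses $F(\theta^0)\le F(\tilde\theta^0)$, $\eta_gL\le\frac1{24}$, and \textbf{Lemmas~\ref{lem:drift}} and~\textbf{\ref{lem:track}}, and $(b)$ uses $(x+y)^2\le8x^2+\frac87y^2$. The same inequality and $\|\tilde\theta^t-\theta^t\|\le\rho$ yield
\begin{align}\label{almost}
\rms{\nabla F(\tilde\theta^t)}^2\le8L^2\rho^2+\frac87\rms{\nabla F(\theta^t)}^2\le8L^2\rho^2+\frac{16\Delta}{7\eta_gT}+\frac43M^2 .
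\end{align}

It remains to collect constants. Apply the Cauchy--Schwarz inequality to the six summands of $M_2+M_1$. Since $\frac14+\frac4{24}+\frac2{40}+\frac2{40}+\frac18+\frac1{10}=\frac{89}{120}<\frac34$,
\begin{align*}
\frac43M^2\le4M_2^2+24L^2\rho^2+40a^2G^0+40a^2L^2\rho^2+\frac{4a^2\sigma_l^2}K+\frac{10a^4\sigma_l^2}K .
\end{align*}
Substituting this into \eqref{almost} and using $\frac{16}7+\frac43<4$ gives the bound $\mathcal B$ in \eqref{new}.

Finally, $\frac1S-\frac1N\le p$ implies $V\le\frac{\sigma_l^2}{NK}+p(\sigma_l^2+\sigma_g^2)$. With $e>\frac52$, this gives
\begin{align*}
\frac{11}{5\beta}a_{12}\ge\frac{2a_{12}}\beta\ge(4a^2+10a^4)\frac{\sigma_l^2}K+(32+40a^2)L^2\rho^2+4\beta V .
\end{align*}
As $\frac{125}{20}>4$ and $\frac{31e^2}5>40$, the right side of \eqref{old} is at least $\mathcal B$. \qed

\end{document}
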